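# Non-cyclic thermodynamics of linear port-Hamiltonian systems with a fixed symplectic structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelvin's statement of the Second Law does not constrain machines that never return to their initial state. Delvenne and Sandberg used this freedom to build a linear Maxwell's demon, a variable capacitor behind a variable transformer that draws constant power from one hot resistor. We determine how far this design can be improved.

We consider linear systems with $n$ modes, a constant symplectic structure and an arbitrarily varying nonnegative quadratic Hamiltonian. They start from a nondegenerate state and are coupled to resistors of positive temperature through transformers whose turns ratios vary by a factor $\rho$. We prove that Clausius's inequality holds for them without cyclicity, up to a term logarithmic in $\rho$ and in the duration $t$.

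For one resistor of temperature $T$, the work is at most $nT\ln(\rho t)+O(1)$ for large $t$, and this is sharp. If the time constant at the resistor is at least $\tau_2$ and $\rho$ grows at exponential rate $\lambda$, the maximum power is exactly $n\lambda T/(1+n\lambda\tau_2)$. For one resistor, no transformer and an equilibrium start, we compute the maximum work up to $O(t^{-1/2})$. Linearity is essential, since a nonlinear system with two modes and no transformer approaches the power $T/\tau_2$.

## 1. Introduction

The classical statements of the Second Law concern cycles. A machine that is not required to close a cycle can convert the heat of a single bath into work, as long as it finds room for the entropy it takes in. An expanding gas does so, as does a demon with an unbounded memory [3, 4]. The Second Law alone does not say how fast this room can be created.

Building on the variable capacitor of Brockett and Willems [2], Delvenne and Sandberg [1] gave a very simple machine of this kind. A resistor $R_2$ of temperature $T$ is connected, through an ideal transformer of turns ratio $N(t)$, to a capacitor $C(t)$, where
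$$
N(t)=e^{t/\tau_1},\qquad C(t)=Ce^{2t/\tau_1}. \tag{1}
$$
The resistor sees a constant capacitance $C$ in parallel with a noiseless resistance. With lossless wires and $\tau_2=R_2C$, the moving plates deliver the power $T/(\tau_1+\tau_2)$ for ever.

An exponentially growing turns ratio is a heavy requirement. One may hope to avoid it by using more capacitors and inductors and modulating them more cleverly.

Our first message is that this is impossible. For a linear system with a fixed symplectic structure, however its Hamiltonian varies, the Clausius sum $\sum_iQ_i/T_i$ grows at most logarithmically in time and in the range of the turns ratios at the resistors (Theorem 1). We assume only positive temperatures and a nondegenerate initial state. No bound is placed on the reactances or on their rates of change.

Our second message is that, for one resistor, the limits can be computed.

- With $n$ modes, a time constant of at least $\tau_2$ and a transformer range growing like $e^{\lambda t}$, the maximum power is $n\lambda T/(1+n\lambda\tau_2)$ (Theorem 2). Thus (1) is optimal for one mode. With $n$ modes the same power needs the range $e^{t/(n\tau_1)}$, and no smaller exponent suffices.
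- With no transformer and an equilibrium start, the maximum work has a closed form up to $O(t^{-1/2})$ (Theorem 3).
- A nonlinear Hamiltonian escapes these limits with no transformer at all (Theorem 4).

Several lines of work are close to ours. The cost of a demon with a noisy meter is studied in [5], and the order of time-invariant lossless approximations of a resistor in [6]. For overdamped systems, the least dissipation in finite time is a squared Wasserstein distance [7, 8]. A bound of this type also holds for the positions of underdamped particles [9], whose optimal control is studied in [10, 11]. Such bounds limit the growth of entropy when the masses are fixed and friction acts on every particle. Here one resistor may act on only one of $2n$ coordinates, and the whole Hamiltonian is free. The known power limits [12, 13] give the heat that accompanies a given entropy flow, but do not limit how long that flow can last.

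Symplectic eigenvalues govern the work available from isolated bosonic systems under Gaussian operations [14, 15]. We bound their growth in an open system, through a balance of action in the spirit of the Manley–Rowe relations [16]. For one fixed resistor this balance turns out to be Brockett's nonholonomic integrator [17], and our Fourier analysis of it follows [17, 18]. To our knowledge, Theorems 1–3 have no earlier counterpart.

Section 2 defines the engines, and Section 3 rewrites their dynamics. Section 4 states the non-cyclic Second Law, Section 5 gives the optimal engines, and Section 6 gives the nonlinear example. The longer proofs are in the Appendix. Boltzmann's constant is 1 throughout.

## 2. Linear engines

**Definition 1.** A *linear engine* with $n$ modes is a system
$$
dx=\Big(J-\sum_{i=1}^m N_i(t)^2g_ig_i^\top\Big)\Sigma(t)\,x\,dt+\sum_{i=1}^m\sqrt{2T_i}\,N_i(t)\,g_i\,dB_i \tag{2}
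$$
on $\mathbb R^{2n}$, with Hamiltonian $\frac12x^\top\Sigma(t)x$, where

- $J$ is constant, skew-symmetric and invertible, and the vectors $g_i\neq0$ are constant;
- the temperatures $T_i$ are positive, and the $B_i$ are independent standard Brownian motions;
- the *protocol*, consisting of $\Sigma(t)\succeq0$ and the turns ratios $N_i(t)>0$, is deterministic and piecewise continuous;
- $x(0)$ is independent of the noises and has a finite, positive definite second moment.

Let $[N_-,N_+]$ be the smallest closed interval containing 1 and all $N_i(s)$ with $s\le t$. The *range* is $\rho(t)=N_+/N_-$.

These are the linear port-Hamiltonian systems of [1, Section 4] with a constant $J$ and with the variable transformers placed at the resistors. Variable transformers inside the lossless part are not covered, and an ideal switch has infinite range. We also leave out the zero-temperature wire resistance $R_\epsilon$ of [1], which is itself a cold bath.

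The demon (1) is a linear engine with $n=m=1$. Its state consists of a dummy flux and the charge, and
$$
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad g=\begin{pmatrix}0\\R_2^{-1/2}\end{pmatrix},\qquad \Sigma=\begin{pmatrix}0&0\\0&1/C(t)\end{pmatrix}.
$$
A parallel inductor $L$ would put $1/L$ in the upper left corner of $\Sigma$.

The second moment $X=\mathbf E\,xx^\top$ stays positive definite. With $R=\sum_iN_i^2g_ig_i^\top$, it obeys
$$
\dot X=(J-R)\Sigma X+X\Sigma(J-R)^\top+2\sum_iT_iN_i^2g_ig_i^\top. \tag{3}
$$
As in [1, Section 6], the internal energy is $U=\frac12\operatorname{trace}\Sigma X$, and the heat rate from resistor $i$ is
$$
q_i=N_i^2\big(T_i\,g_i^\top\Sigma g_i-g_i^\top\Sigma X\Sigma g_i\big). \tag{4}
$$
With $Q_i(t)=\int_0^tq_i$, the First Law gives the extracted work
$$
W(t)=U(0)-U(t)+\sum_iQ_i(t).
$$
This includes the work exchanged in jumps of $\Sigma$, which may also occur at the two ends of the protocol. A last jump towards $\Sigma=0$ recovers as much of the stored energy as we wish.

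## 3. Actions and fluxes

Write $X=MM^\top$ with $M$ square, and define
$$
A=M^\top J^{-1}M,\qquad \phi_i=M^\top J^{-1}g_i,\qquad \iota_i=N_iM^\top(T_iX^{-1}-\Sigma)g_i .
$$
The matrix $A$ is skew-symmetric and similar to $J^{-1}X$. Its singular values $\nu_1,\dots,\nu_n$, each of which occurs twice, are the symplectic eigenvalues of $X$. We call them the *actions*. Up to a constant, the entropy of a centred Gaussian state of covariance $X$ is
$$
S=\tfrac12\ln\det X=\sum_k\ln\nu_k+\text{const}.
$$
We use this function $S$ whether or not the state is Gaussian. In the whitened coordinates $M^{-1}x$, the vector $\phi_i$ represents the flux at port $i$, and $\iota_i$ the irreversible part of the current.

Put $u\wedge v=uv^\top-vu^\top$ and $\Lambda_{ij}=g_i^\top J^{-1}g_j$. The matrix $\Lambda$ vanishes if there is one resistor, or if all resistors act on the momenta of a canonical system.

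**Proposition 1.** *The factor $M(t)$ can be chosen so that*
$$
\dot A=\sum_iN_i\,\phi_i\wedge\iota_i,\qquad
\dot\phi_i=\frac{\iota_i}{N_i}+\sum_j\Lambda_{ji}N_j\iota_j+(T_1-T_i)A^{-1}\phi_i. \tag{5}
$$
*Moreover, with $\Delta S=S(t)-S(0)$,*
$$
\sum_i\frac{Q_i(t)}{T_i}=\Delta S-D,\qquad D=\sum_i\frac1{T_i}\int_0^t|\iota_i|^2. \tag{6}
$$

Equation (6) is the usual formula for entropy production [19]. The useful feature of (5) is that the Hamiltonian enters only through the currents $\iota_i$, all of which are paid for in $D$.

For one resistor, (5) and (6) become
$$
\dot A=N^2\,\phi\wedge\dot\phi,\qquad Q=T\Delta S-\int_0^tN^2|\dot\phi|^2. \tag{7}
$$
Action is therefore gained by making the curve $\phi$ sweep area. The next statement gives a condition under which a prescribed curve is generated by a positive definite Hamiltonian.

**Proposition 2.** *Consider one resistor, and let $A(0)$ and $\phi(0)$ come from an invertible $M(0)$. Let $N>0$ be piecewise continuous, let $\phi$ be continuous and piecewise $C^1$, and define $A$ by (7). Assume that $A$ stays invertible and that, with $\eta=A^{-1}\phi$,*
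$$
b:=T|\eta|^2-\eta^\top\dot\phi>0, \tag{8}
$$
*one-sided limits included. Then some protocol with $\Sigma\succ0$ generates $(A,\phi)$, and it satisfies*
$$
g^\top\Sigma g=b,\qquad 2U=(2n-1)T+|T\eta-\dot\phi|^2/b .
$$

We call such curves *admissible*. Since $\eta^\top\phi=0$, any radial motion that avoids the origin is admissible and leaves $A$ unchanged.

We say that an engine with one resistor *starts from equilibrium* if its initial Hamiltonian has $\Sigma_0\succ0$ and $X(0)=T\Sigma_0^{-1}$. Let $\Omega_1\ge\dots\ge\Omega_n$ be the natural frequencies of $J\Sigma_0$. Then
$$
U(0)=nT,\qquad \nu_k(0)=T/\Omega_k,\qquad |\phi(0)|^2=T\tau_0,
$$
where $\tau_0=(J^{-1}g)^\top\Sigma_0^{-1}J^{-1}g$. For a parallel $R_2LC$ circuit, $\tau_0=L/R_2$.

## 4. The Second Law without cycles

Let $\bar\nu$ be the geometric mean of the initial actions, and put
$$
a=\frac1n\Big(\sum_k\nu_k(0)+\frac12\sum_i|\phi_i(0)|^2\Big).
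$$
Neither constant depends on the protocol.

**Theorem 1.** *Every linear engine satisfies, at every time $t$,*
$$
\sum_i\frac{Q_i(t)}{T_i}\le n\ln\frac{\rho\,(a+\kappa\,T_{\max}\,t)}{\bar\nu}, \tag{9}
$$
*where $\rho=\rho(t)$, $T_{\max}=\max_iT_i$ and $\kappa=1+\rho\|\Lambda\|$.*

The mechanism is simplest for $\rho=1$. With an entropy production $D$, the fluxes travel a distance of order $\sqrt{tD}$ at most, so they sweep an area of order $tD$ at most. The entropy gained is then at most about $n\ln(tD)$, and it does not pay to make $D$ large.

Suppose that $\ln\rho(t)=o(t)$. For a single temperature, (9) gives $W(t)\le o(t)$. For two temperatures it gives
$$
W(t)\le\Big(1-\frac{T_{\rm cold}}{T_{\rm hot}}\Big)Q_{\rm hot}(t)+o(t).
$$
Thus Kelvin's statement and Carnot's bound hold in the long run, although the engine never has to return to an earlier state.

## 5. Optimal work extraction from one resistor

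### 5.1. Strokes and hand-overs

Start from an equilibrium whose natural frequencies all equal $\Omega$. An example is a set of $n$ identical LC circuits with the resistor across the first. Since $A(0)^2$ is a multiple of the identity, there is an orthonormal basis $e_1,f_1,\dots,e_n,f_n$ with $\phi(0)$ along $e_1$ and
$$
A=\sum_k\nu_k\,e_k\wedge f_k, \tag{10}
$$
where initially $\nu_k=T/\Omega$. We use two moves, each of which ends with $A$ again in the form (10).

In a *stroke*, $\phi$ turns on a circle of radius $r$ in the plane $(e_k,f_k)$, at angular speed $\vartheta\ge0$. Then $\dot\phi=\nu_k\vartheta\,\eta$ and $|\eta|=r/\nu_k$. With $T'=T-\nu_k\vartheta$, equations (7) and (8) give
$$
\dot\nu_k=N^2r^2\vartheta,\qquad b=\frac{T'r^2}{\nu_k^2},\qquad q=T'\,\frac{\dot\nu_k}{\nu_k}. \tag{11}
$$
The stroke is admissible if $T'>0$, and then $2U=(2n-1)T+T'\le2nT$. The quantity $T'$ plays the role of the effective temperature in [1, Section 7.2].

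A *hand-over* moves $\phi$ from plane $k$ to another plane $l$, with $N=1$. After rotating the basis inside plane $k$, we may assume $\phi=re_k$. Follow the polygon
$$
re_k\ \to\ r(e_k-e_l)\ \to\ re_l
$$
at constant speed during a time $h$. The two sides sweep opposite areas, so $A$ returns to its initial value.

In between, $A$ differs from (10) by a multiple of $e_k\wedge e_l$. It stays invertible and still maps $f_k$ to $\nu_ke_k$ and $f_l$ to $\nu_le_l$. Hence $\eta$ lies in the span of $f_k$ and $f_l$, and is orthogonal to $\dot\phi$. Since $0<|\phi|\le\sqrt2\,r$ and $\nu_k,\nu_l\ge T/\Omega$,
$$
0<b=T|\eta|^2\le \frac{2r^2\Omega^2}{T},\qquad \int|\dot\phi|^2=\frac{(1+\sqrt5)^2r^2}{h}<\frac{11r^2}{h}. \tag{12}
$$

These moves show that Theorem 1 is sharp in $\rho$ and $t$ jointly.

**Proposition 3.** *Start from an equilibrium with all frequencies equal to $\Omega$. Let $\rho\ge1$ and $t\ge2n\max(1/\Omega,\tau_0)$. The supremum $Q^\star$ of $Q(t)$ over protocols of range at most $\rho$ satisfies*
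$$
n\ln\frac{\rho\,\Omega t}{2n}-12n\ \le\ \frac{Q^\star}{T}\ \le\ n\ln(2\rho\,\Omega t).
$$

### 5.2. The optimal linear demon

To avoid the ultraviolet catastrophe, [1] requires the resistor to see a capacitance $C$ at high frequencies. We allow any capacitance of at least $C$, which amounts to
$$
N^2g^\top\Sigma g\le1/\tau_2 . \tag{13}
$$
The demon (1) satisfies (13) with equality.

**Theorem 2.** *Let $\lambda\ge0$. A linear engine with $n$ modes and one resistor that satisfies (13) and $\limsup_{t\to\infty}t^{-1}\ln\rho(t)\le\lambda$ has*
$$
\limsup_{t\to\infty}\frac{W(t)}t\le\frac{n\lambda\,T}{1+n\lambda\tau_2}. \tag{14}
$$
*For every $n$ and $\lambda$, equality is attained by such an engine that starts from equilibrium and has $\Sigma(t)\succ0$.*

For $n=1$ and $\lambda=1/\tau_1$, the bound is $T/(\tau_1+\tau_2)$, which is exactly the power of (1). To obtain a fraction $1-\epsilon$ of the limiting power $T/\tau_2$, the least possible growth rate is
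$$
\lambda=\frac{1-\epsilon}{n\,\epsilon\,\tau_2}.
$$

The optimal engine fills its modes in turn and reuses the same transformer range for each. For $n\ge2$ it borrows a large amount of energy during each hand-over and returns it at the end. Its work equals $t$ times the right side of (14), up to $O(\sqrt t)$, at all times outside the hand-overs. These occupy a vanishing fraction of the time.

### 5.3. Engines without a transformer

For $N\equiv1$ we can also find the additive constant, for any initial frequencies. Define
$$
W_n(t)=T\sum_{k=1}^nF\Big(\frac{\Omega_k\,t}{(2k-1)\pi}\Big),\qquad
F(u)=\begin{cases}1,&u\le1,\\ \ln u+1/u,&u\ge1.\end{cases}
$$

**Theorem 3.** *Consider one resistor, $N\equiv1$ and any equilibrium start. Let $W^\star(t_f)$ be the supremum of $W(t_f)$ over all protocols. For $0<\delta<t_f$,*
$$
W_n(t_f-\delta)-\frac{T\tau_0}{\delta}\ \le\ W^\star(t_f)\ \le\ W_n(t_f+\delta)+\frac{T\tau_0}{\delta}. \tag{15}
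$$
*The lower bound holds even if $\Sigma(t)\succ0$ is required. In particular, for $t_f\ge4\tau_0/n$,*
$$
|W^\star(t_f)-W_n(t_f)|\le3T\sqrt{n\tau_0/t_f}. \tag{16}
$$

At any strength of damping we therefore have
$$
W^\star(t_f)=T\ln\frac{\Omega_1\cdots\Omega_n\;t_f^{\,n}}{\pi^n\cdot1\cdot3\cdots(2n-1)}+O(t_f^{-1/2}),\qquad t_f\to\infty .
$$
The resistance appears only in the error term. The optimum pairs the fastest mode with the lowest odd harmonic of the time window, the next fastest with the third harmonic, and so on.

## 6. A nonlinear demon

Theorem 1 has no counterpart for nonlinear Hamiltonians. Let $x$ now be the normalized charge of a fixed capacitor $C$ in parallel with $R_2$, and let $\varphi$ be the conjugate flux. Add one canonical pair $(z,p)$, and take $H=\frac12x^2+V(\varphi,z,p,t)$. The equations are
$$
\dot\varphi=x,\qquad dx=-\Big(\frac x{\tau_2}+\partial_\varphi V\Big)dt+\sqrt{\frac{2T}{\tau_2}}\,dB,\qquad \dot z=\partial_pV,\qquad\dot p=-\partial_zV. \tag{17}
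$$
The symplectic structure is constant and there is no transformer. The heat rate is $(T-\mathbf E x^2)/\tau_2$, which is at most $T/\tau_2$.

**Theorem 4.** *Let $\epsilon>0$, and fix an initial law with $\mathbf Ex(0)^2<\infty$. There are $h>0$ and a smooth $V\ge0$, vanishing at all times $kh$, such that (17) satisfies*
$$
\liminf_{k\to\infty}\frac{W(kh)}{kh}\ge(1-\epsilon)\frac T{\tau_2}.
$$

The pair $(z,p)$ serves as an information reservoir in the sense of [4]. The demon writes the charge into ever larger digits of $z$, and then cancels it. A sawtooth function of $p$ makes the back action of the measurement negligible.

## 7. Conclusion

For linear systems with a fixed symplectic structure, the Second Law survives the loss of cyclicity up to a logarithm. The exponentially growing turns ratio of the demon in [1] is therefore unavoidable in this class. Its growth rate is the least possible for one mode, and $n$ modes divide that rate by exactly $n$.

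We have not determined the exact optimum for several resistors, nor the limits for engines with variable transformers inside their lossless part.

## Appendix A. Proofs

We write $\|Y\|_*$ for half the sum of the singular values of $Y$. This is a norm, with $\|A\|_*=\sum_k\nu_k$ and $\|u\wedge v\|_*\le|u||v|$.

### A.1. Proof of Proposition 1

Take any $M(0)$ with $M(0)M(0)^\top=X(0)$, and solve
$$
\dot M=EM,\qquad E=J(\Sigma-T_1X^{-1})+\sum_iN_i^2g_ig_i^\top(T_iX^{-1}-\Sigma). \tag{18}
$$
Since $J+J^\top=0$, equation (3) reads $\dot X=EX+XE^\top$. The matrix $MM^\top$ solves the same linear equation, so $MM^\top=X$.

Now $\dot M=J(\Sigma-T_1X^{-1})M+\sum_iN_ig_i\iota_i^\top$, and hence
$$
M^\top J^{-1}\dot M=M^\top(\Sigma-T_1X^{-1})M+\sum_iN_i\phi_i\iota_i^\top .
$$
The derivative $\dot A$ is this matrix minus its transpose. The first term is symmetric and drops out, which gives the first equation of (5).

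Likewise,
$$
\dot\phi_i=\dot M^\top J^{-1}g_i=M^\top(T_1X^{-1}-\Sigma)g_i+\sum_j\Lambda_{ji}N_j\iota_j .
$$
Since $M^\top X^{-1}g_i=M^{-1}g_i=A^{-1}\phi_i$, this is the second equation of (5).

Finally, (3) gives
$$
\dot S=\sum_iN_i^2\big(T_i\,g_i^\top X^{-1}g_i-g_i^\top\Sigma g_i\big). \tag{19}
$$
Expanding $|\iota_i|^2$ and using (4), we find $\dot S=\sum_i(q_i+|\iota_i|^2)/T_i$, which is (6). ∎

### A.2. Proof of Proposition 2

Put $y=T\eta-\dot\phi$, so that $\eta^\top y=b>0$. The matrix
$$
\hat\Sigma=T\Big(I-\frac{\eta\eta^\top}{|\eta|^2}\Big)+\frac{yy^\top}{b}
$$
is positive definite and satisfies $\hat\Sigma\eta=y$.

Let $G=A^{-1}(\hat\Sigma-TI)+N^2\eta\dot\phi^\top$, so that $AG=\hat\Sigma-TI+N^2\phi\dot\phi^\top$. Using $\phi^\top\eta=0$, we get
$$
AG+G^\top A=AG-(AG)^\top=\dot A,\qquad G^\top\phi=-(AG)^\top\eta=\dot\phi .
$$
Solve the linear equation $\dot M=MG$ from $M(0)$. The solution is invertible. The quantities $M^\top J^{-1}M$ and $M^\top J^{-1}g$ satisfy the two linear equations just displayed, so they equal $A$ and $\phi$. Hence $M\eta=g$ and $MA^{-1}=JM^{-\top}$.

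Set $X=MM^\top$ and $\Sigma=M^{-\top}\hat\Sigma M^{-1}$. Then $M^\top(TX^{-1}-\Sigma)g=T\eta-y=\dot\phi$, so $\dot M=MG$ is equation (18). Therefore $X$ solves (3). The last two claims follow from $g^\top\Sigma g=\eta^\top\hat\Sigma\eta$ and $2U=\operatorname{trace}\hat\Sigma$. ∎

### A.3. Proof of Theorem 1

We may assume $\rho<\infty$. Put $|\phi|^2=\sum_i|\phi_i|^2$, $|\iota|^2=\sum_i|\iota_i|^2$ and $\ell(s)=\int_0^s|\iota|$.

The last term of (5) is orthogonal to $\phi_i$, because $A^{-1}$ is skew-symmetric. So for $s\le t$,
$$
|\phi(s)|\le|\phi(0)|+\big(1/N_-+N_+\|\Lambda\|\big)\ell(s).
$$
Also $\|\dot A\|_*\le N_+|\phi||\iota|$ and $N_+\le\rho$. Integrating, with $\ell=\ell(t)$, we obtain
$$
\sum_k\nu_k(t)\le\sum_k\nu_k(0)+\rho|\phi(0)|\ell+\tfrac12\rho\kappa\ell^2\le\rho\,(na+\kappa\ell^2).
$$
The Cauchy–Schwarz inequality gives $\ell^2\le T_{\max}tD$. The inequality of arithmetic and geometric means then gives
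$$
\Delta S\le n\ln\frac{\rho\,(a+\kappa T_{\max}tD/n)}{\bar\nu}.
$$
For $c,u\ge0$ and $\epsilon>0$ we have $a+cu\le(a+c/\epsilon)e^{\epsilon u}$. Taking $u=D/n$ yields
$$
\Delta S-\epsilon D\le n\ln\frac{\rho\,(a+\kappa T_{\max}t/\epsilon)}{\bar\nu}. \tag{20}
$$
The case $\epsilon=1$, together with (6), is (9). ∎

### A.4. Proof of Proposition 3

The upper bound follows from (9), with $\kappa=1$, $\bar\nu=T/\Omega$ and $a=T/\Omega+T\tau_0/(2n)\le Tt$.

For the lower bound, cut $[0,t]$ into $2n$ slots of length $h$. In the first slot, move $\phi$ radially at constant speed to the radius $r=\sqrt{Th}$, with $N=1$. Since $h\ge\tau_0$, this contributes at most $T$ to the integral in (7).

Then perform one stroke in each plane, with hand-overs in between. In each stroke take $N=\rho$ and
$$
\vartheta=\frac{\rho h-1/\Omega}{\rho^2h^2}\in\Big[0,\frac1{\rho h}\Big).
$$
By (11), the action rises from $T/\Omega$ to $\rho Th$, and $T'$ stays positive. The stroke contributes $\rho^2r^2\vartheta^2h\le T$ to the integral. By (12), each hand-over contributes less than $11T$. Hence (7) gives $Q\ge nT\ln(\rho\Omega h)-12nT$. ∎

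### A.5. Proof of Theorem 2

*Upper bound.* We first recall the usual endoreversible estimate; compare [12, 13]. Put $\beta=N^2g^\top\Sigma g\in[0,1/\tau_2]$. By (19), $\beta+\dot S=TN^2g^\top X^{-1}g>0$. Using $(g^\top\Sigma g)^2\le(g^\top X^{-1}g)(g^\top\Sigma X\Sigma g)$ in (4), we get
$$
\frac qT\le\beta-\frac{\beta^2}{\beta+\dot S}=\dot S-\frac{\dot S^2}{\beta+\dot S}\le\frac{\dot S}{1+\tau_2\dot S}.
$$
The right side is increasing and concave in $\dot S>-1/\tau_2$. Jensen's inequality gives
$$
\frac{Q(t)}{t}\le\frac{T\,\Delta S/t}{1+\tau_2\Delta S/t}. \tag{21}
$$
At any time with $Q(t)>0$, equation (6) gives $D<\Delta S$. For fixed $0<\epsilon<1$, inequality (20) then gives $(1-\epsilon)\Delta S\le n\ln\rho(t)+O(\ln t)$. Thus $\limsup\Delta S/t\le n\lambda$ along those times. Since $W\le U(0)+Q$, inequality (21) implies (14).

*Attainment.* Start from $n$ identical LC circuits of capacitance $2C$ in equilibrium, with $R_2=\tau_2/C$ across the first. Keep the radius $r=|\phi(0)|$. Then $2r^2\Omega^2/T=2\tau_0\Omega^2=1/\tau_2$, so hand-overs satisfy (13) by (12).

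Put $\sigma=n\lambda$. In a stroke in plane $k$, choose
$$
T'=\frac T{1+\sigma\tau_2},\qquad\vartheta=\frac{T-T'}{\nu_k},\qquad N=\frac{\nu_k}{r\sqrt{T'\tau_2}}\ \ge1.
$$
By (11), $N^2b=1/\tau_2$, $\dot\nu_k=\sigma\nu_k$ and $q=\sigma T'$.

Visit the planes cyclically. Let the $j$-th stroke last $j\tau_2$, and let each hand-over last $\tau_2$. For $n=1$, omit the hand-overs. By time $t$ there have been $O(\sqrt t)$ hand-overs, each costing a fixed amount of heat, and each plane has been active for a time $t/n+O(\sqrt t)$. Hence
$$
\ln\rho(t)=\lambda t+O(\sqrt t),\qquad Q(t)=\sigma T't+O(\sqrt t).
$$
During strokes $U\le nT$, so equality holds in (14). ∎

### A.6. Proof of Theorem 3

Write $\nu_k=T/\Omega_k$ for the initial actions, which increase with $k$. For a horizon $t$, put $\omega_k=(2k-1)\pi/t$. Elementary calculus gives
$$
W_n(t)=nT+\sum_k\max_{d_k\ge0}\Big[T\ln\Big(1+\frac{d_k}{\nu_k}\Big)-\omega_kd_k\Big]. \tag{22}
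$$
The maximum is attained at $\nu_k+d_k=T/\gamma_k$, where $\gamma_k=\min(\omega_k,\Omega_k)$.

*Upper bound.* Prefix to $\phi$ the segment from $0$ to $\phi(0)$, traversed at constant speed in time $\delta$. This sweeps no area and adds $T\tau_0/\delta$ to $\int|\dot\phi|^2$. We obtain a curve on $[0,t]$, with $t=t_f+\delta$, that starts at $0$. It satisfies
$$
Y:=A(t_f)-A(0)=\int_0^t\!\!\int_0^t\operatorname{sgn}(s'-s)\,\dot\phi(s)\dot\phi(s')^\top ds\,ds'.
$$
Expand its velocity in the orthonormal basis of odd harmonics:
$$
\dot\phi(s)=\sqrt{2/t}\,\sum_{j\ge1}(u_j\cos\omega_js+v_j\sin\omega_js).
$$
Integration in $s'$ against $\operatorname{sgn}(s'-s)$ sends $\cos\omega_js'$ to $-(2/\omega_j)\sin\omega_js$, and $\sin\omega_js'$ to $(2/\omega_j)\cos\omega_js$. Hence
$$
Y=\sum_j\frac2{\omega_j}\,u_j\wedge v_j .
$$
The $j$-th term has rank at most 2, and its norm $\|\cdot\|_*$ is at most $\mu_j=(|u_j|^2+|v_j|^2)/\omega_j$.

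Let $d_1\ge\dots\ge d_n$ be the singular values of $Y$, each of which occurs twice. By Mirsky's theorem [20], the distance in $\|\cdot\|_*$ from $Y$ to the matrices of rank at most $2(l-1)$ is $\sum_{k\ge l}d_k$. So $\sum_{k\ge l}d_k\le\sum_{j\ge l}\mu_j$. Multiply by $\omega_l-\omega_{l-1}$, with the convention $\omega_0=0$, and sum over $l$. This gives
$$
\sum_k\omega_kd_k\le\sum_j\omega_j\mu_j=\int_0^t|\dot\phi|^2 .
$$

Fiedler's theorem [21] concerns Hermitian matrices with eigenvalues $\alpha_j$ and $\beta_j$. It states that the determinant of their sum lies between the minimum and the maximum of $\prod_j(\alpha_j+\beta_{\pi(j)})$ over permutations $\pi$. Apply it to $\mathrm iA(0)$ and $\mathrm iY$. The product $\prod_j(|\alpha_j|+|\beta_{\pi(j)}|)$ is largest when the two lists of absolute values are oppositely ordered. Therefore $\det A(t_f)\le\prod_k(\nu_k+d_k)^2$, that is,
$$
\Delta S\le\sum_k\ln(1+d_k/\nu_k).
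$$
Combining these estimates with $W\le nT+Q$, (7) and (22) proves the upper bound in (15).

*An optimal curve from the origin.* Now let $t=t_f-\delta$, and let the $d_k$ be the maximizers in (22). If $d_1=0$, all $d_k$ vanish and $W_n(t)=nT$. It then suffices to remain in equilibrium and make the final jump. So assume $d_1>0$.

Write $A(0)$ in the form (10), and let $\Pi_k$ be the orthogonal projector on the plane $(e_k,f_k)$. Define
$$
\Gamma=\sum_k\gamma_k\,f_k\wedge e_k,\qquad\chi_0=\sum_k\sqrt{\frac{d_k}{\omega_kt}}\;e_k,\qquad\chi(s)=e^{\Gamma s}\chi_0,\qquad\phi^\star=\chi-\chi_0,
$$
$$
P(s)=\sum_k\frac{\nu_k}{\gamma_k}\Pi_k+2\int_0^s\chi\chi^\top\succ0 .
$$
Let $A^\star(s)=A(0)+\int_0^s\phi^\star\wedge\dot\phi^\star$. The identities
$$
\Gamma P-P\Gamma=2(\chi\chi^\top-\chi_0\chi_0^\top),\qquad A^\star=-P\Gamma-(\chi+\chi_0)\phi^{\star\top} \tag{23}
$$
hold at $s=0$ and follow for all $s$ by differentiation.

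Whenever $d_k>0$ we have $\gamma_k=\omega_k$. Hence $\chi(t)=-\chi_0$, and orthogonality of the harmonics gives $P(t)=\sum_kT\gamma_k^{-2}\Pi_k$. By (23), the final actions are $T/\gamma_k$. Also $\int|\dot\phi^\star|^2=\sum_k\omega_kd_k$. Thus the right side of the formula for $Q$ in (7) equals $W_n(t)-nT$ on this curve.

*Admissibility for $s>0$.* If $A^\star(s)$ were singular, its kernel would have dimension at least 2, since it is skew-symmetric of even size. The kernel would then contain a vector $w\ne0$ orthogonal to $\phi^\star(s)$. By (23), $P\Gamma w=0$, which is impossible. So $A^\star$ is invertible on $[0,t]$.

Since $\eta^\top\phi^\star=0$, the second identity in (23) gives $\Gamma\eta=-P^{-1}\phi^\star$. Using $P(t)\succeq P(s)$, we obtain
$$
T|\eta|^2=(\Gamma\eta)^\top P(t)\,\Gamma\eta\ge\phi^{\star\top}P^{-1}\phi^\star,\qquad
\eta^\top\dot\phi^\star=\eta^\top\Gamma\chi=\phi^{\star\top}P^{-1}\chi .
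$$
Multiply the first identity in (23) by $P^{-1}$ and take the trace. This gives $\chi^\top P^{-1}\chi=\chi_0^\top P^{-1}\chi_0$, and therefore $\phi^{\star\top}P^{-1}\chi=\frac12\phi^{\star\top}P^{-1}\phi^\star$. It follows that
$$
b\ge\tfrac12\,\phi^{\star\top}P^{-1}\phi^\star\ge c\,s^2 \tag{24}
$$
for some $c>0$. The last step uses that the component of $\phi^\star$ in the first plane has length proportional to $\sin(\pi s/2t)$.

*Joining the initial state to this curve.* Fix $0<\delta'<\delta$. Take a smooth path $\psi_0$ of duration $\delta-\delta'$ from $\phi(0)$ to $\dot\phi^\star(0)\ne0$ that avoids the origin. Put
$$
\psi(s)=\exp\Big(-\beta s\sum_kf_k\wedge e_k\Big)\psi_0(s),
$$
where $\beta$ is a large multiple of $2\pi/(\delta-\delta')$. Then $\psi$ has the same endpoints as $\psi_0$, and
$$
(A(0)^{-1}\psi)^\top\dot\psi\le-\beta|\psi_0|^2/\nu_n+|\psi_0||\dot\psi_0|/\nu_1<0.
$$
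Add to $\psi$ a term linear in $s$ to obtain a path $\psi_\epsilon$ that ends at $\phi^\star(\epsilon)/\epsilon$. Then $\psi_\epsilon\to\psi$ in $C^1$ as $\epsilon\to0$. Concatenate the following three pieces.

1. Move radially at constant speed from $\phi(0)$ to $\epsilon\phi(0)$ in time $\delta'$. This is admissible and contributes at most $T\tau_0/\delta'$ to the integral in (7).
2. Follow $\epsilon\psi_\epsilon$. The change in $A$ and the contribution to the integral are $O(\epsilon^2)$. The ratio $b/\epsilon^2$ converges uniformly to a positive continuous function, so this piece is admissible for small $\epsilon$.
3. Follow $\phi^\star$ on $[\epsilon,t]$, and then rest for a time $\epsilon$. Along $\phi^\star$ we have $A=A^\star+O(\epsilon^2)$. Write $b=T|\eta|^2-\eta^\top(\dot\phi^\star-\phi^\star/s)$, where both $\phi^\star$ and $\dot\phi^\star-\phi^\star/s$ are $O(s)$. The perturbation of $A$ changes $b$ by $O(\epsilon^2s^2)$, so (24) keeps it positive. Resting is also admissible.

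Proposition 2 turns this curve into a positive definite protocol of duration $t_f$. Make the final jump towards $\Sigma=0$, let $\epsilon\to0$, and then let $\delta'\to\delta$. This proves the lower bound in (15).

Finally, $0\le W_n'(t)\le nT/t$. Taking $\delta=\sqrt{\tau_0t_f/n}\le t_f/2$ in (15) gives (16). ∎

### A.7. Proof of Theorem 4

We construct $V$ on one period, written $[0,h]$, for an arbitrary initial law with $\mathbf Ex(0)^2<\infty$. We then repeat the construction with the law obtained at the end of the period. Let $\|\cdot\|$ denote the root mean square norm. Choose smooth functions $w_1,w_2\ge0$ of integral 1, with compact supports in $(0,h/2)$ and $(h/2,h)$ respectively.

*An ideal feedback.* Let $x^0$ be the solution with $V=0$, and put $\hat x=\int w_1x^0$. Both $\|x^0(s)-x(0)\|$ and $\|\hat x-x(0)\|$ are at most
$$
\delta=\frac h{\tau_2}\|x(0)\|+\sqrt{\frac{2Th}{\tau_2}} .
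$$
The force $-w_2(s)\hat x$ produces $x(s)=x^0(s)-c(s)\hat x$, where $c(s)=\int_0^se^{-(s-s')/\tau_2}w_2(s')\,ds'$. Here $0\le c\le1$ and $c(h)\ge1-h/\tau_2$. Hence $\|x(s)\|\le\|x(0)\|+2\delta$ and $\|x(h)\|\le3\delta$.

*A Hamiltonian approximation.* Let $\zeta_K$ be a smooth function that equals the identity on $[-K,K]$, has $|\zeta_K'|\le1$, and is constant near $\pm\infty$.

Let $\theta_\mu$ be a smooth periodic sawtooth with $|\theta_\mu|\le\mu^{-2}$ and with $\theta_\mu'=1$ outside a fraction $1/\mu$ of each period. Averaging over translates of $\theta_\mu$ shows that we can choose one for which $\theta_\mu'(p(0))=1$ with probability at least $1-1/\mu$. Set
$$
V=\zeta_\mu(\varphi)\,\big[w_2(s)\,\zeta_K(z/\mu)-\mu\,\dot w_1(s)\,\theta_\mu(p)\big].
$$
This function and all its derivatives are bounded, so (17) is well posed. Adding a smooth function of time, supported inside the period, makes $V$ nonnegative without changing the motion.

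Fix $K$ and let $\mu\to\infty$. In the first half of the period, $p$ is constant and the force on $x$ is uniformly $O(1/\mu)$. In the second half, $z$ is constant and the force is bounded independently of $\mu$. So $x-x^0$ is uniformly bounded. Consequently, with probability tending to 1, we have $|\varphi|\le\mu$ throughout the period and $\theta_\mu'(p(0))=1$. On that event,
$$
\frac{z(h/2)}\mu=\frac{z(0)}\mu-\int\dot w_1\varphi=\frac{z(0)}\mu+\int w_1x .
$$
Hence $z(h/2)/\mu\to\hat x$ in probability. The force, being bounded, converges in mean square to $-w_2\zeta_K(\hat x)$, uniformly in $s$. As $K\to\infty$, this limit converges in mean square to $-w_2\hat x$.

We can therefore choose $K$, and then $\mu$, so that the true $x(s)$ is within $\delta$ of the ideal one in the norm $\|\cdot\|$, for all $s$. This gives
$$
\|x(s)\|\le\|x(0)\|+3\delta,\qquad\|x(h)\|\le4\delta .
$$

*Iteration.* For $h\le\tau_2/8$ we obtain
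$$
\|x((k+1)h)\|\le\tfrac12\|x(kh)\|+4\sqrt{2Th/\tau_2}.
$$
It follows that $\limsup_{t\to\infty}\mathbf Ex(t)^2\le c_0Th/\tau_2$ for an absolute constant $c_0$. Choose $h$ with $c_0h/\tau_2<\epsilon$. The heat rate is then eventually at least $(1-\epsilon)T/\tau_2$. At the times $kh$ the internal energy is $\frac12\mathbf Ex^2$, which stays bounded. The First Law gives the claim. ∎
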